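# Disjunctions of Dependence Atoms with Spare Disjuncts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunction of dependence atoms asserts that a database relation can be split into parts, each obeying a prescribed functional dependency. Finding such a split is tractable for two parts and can be NP-hard for three. We ask how many spare parts restore tractability. Suppose that a team can be split using $a_i$ parts for the $i$-th of $k$ fixed atoms, and that we may use $b_i$ parts instead, where $b_i\ge a_i\ge 1$. We show that a split can be found in polynomial time if $\sum_i a_i/(b_i+1)\le 1$. Otherwise the task is NP-hard, provided that the atoms meet a syntactic condition that we call triangularity. For two atoms of arbitrary arities, we obtain a complete dichotomy. We then consider the least total number of parts. For $k$ unary atoms with distinct left-hand sides whose dependency graph has $c$ directed cycles, the best asymptotic approximation ratio is exactly $k-c$, unless P = NP.

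**Keywords.** Dependence logic, model checking, promise problems, approximation, functional dependencies

## 1 Introduction

Väänänen's dependence logic [17] is interpreted over *teams*, that is, sets of assignments, which may be viewed as database relations. Its atom $\mathrm{dep}(\bar x,y)$ expresses the functional dependency $\bar x\to y$, and its disjunction splits a team into parts. Consider a relation $R(\mathrm{item},\mathrm{store},\mathrm{depot})$ of deliveries. The atom $\alpha=\mathrm{dep}(\mathrm{item},\mathrm{depot})$ says that each item comes from a single depot. The atom $\beta=\mathrm{dep}(\mathrm{store},\mathrm{depot})$ says that each store is served by a single depot. Thus $\alpha\lor\beta\lor\beta$ says that $R$ can be stored as three tables, one obeying the first dependency and two obeying the second.

Kontinen [14] proved that model checking is in NL for every disjunction of two dependence atoms, but NP-complete for $\mathrm{dep}(x,y)\lor\mathrm{dep}(u,v)\lor\mathrm{dep}(u,v)$. Fröhlich, Kolaitis and Meier [12] proposed such disjunctions as integrity constraints. They showed that, for two atoms, the problem is NL-complete, L-complete, or first-order definable, depending on how the atoms share variables. Subsequent work has examined coherence [2], as well as approximate atoms, which allow some assignments to be discarded [11].

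A database designer who cannot find a split into three tables may be unwilling to discard data, yet content with four tables. This suggests a question that, to our knowledge, has not been considered: *if a team satisfies a disjunction of dependence atoms, how many spare disjuncts does a polynomial-time algorithm need in order to split it?*

**Contributions.** Fix atoms $\alpha_1,\dots,\alpha_k$. In the *relaxed model checking problem*, we are promised that a team satisfies the disjunction with $a_i\ge1$ copies of each $\alpha_i$, and we may use $b_i\ge a_i$ copies. We show that the problem is solvable in polynomial time if

$$\frac{a_1}{b_1+1}+\dots+\frac{a_k}{b_k+1}\le 1. \tag{$*$}$$

If $(*)$ fails and the atoms are *triangular* (Definition 3), then the problem is NP-hard (Theorem 13). When all $a_i$ and $b_i$ equal $1$, the condition reads $k/2\le1$. Disjunctions of two atoms therefore lie exactly on the boundary.

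For two atoms of arbitrary arities, we classify all cases (Theorem 14). The pairs that are NL-complete in [12] are governed by $(*)$, and all other pairs are tractable for all fixed multiplicities. For the atoms $\alpha$ and $\beta$ above, this has the following consequences.

- Model checking $\alpha\lor\beta\lor\beta$ is NP-complete, but one spare disjunct of either kind makes it tractable.
- A team satisfying $\alpha\lor\alpha\lor\beta\lor\beta$ can be split in polynomial time into three $\alpha$-parts and three $\beta$-parts.
- Splitting such a team into two $\alpha$-parts and four $\beta$-parts is NP-hard.

We next count only the total number of parts. For $k\ge2$ triangular atoms, a team that splits into $m\ge2$ parts can be split efficiently into $k(m-1)$ parts. If $k$ divides $m$, then not even one of these parts can be saved, unless P = NP (Theorem 16).

Cyclic dependencies behave differently. The L-complete formula $\mathrm{dep}(x,y)\lor\mathrm{dep}(y,x)$ of [12] is a cycle of length two, and we show that longer cycles also help. For $k$ unary atoms with distinct left-hand sides that form $c$ cycles, the best asymptotic approximation ratio is exactly $k-c$, unless P = NP (Theorem 19). For arbitrary unary atoms, we achieve an asymptotic ratio equal to the size of a maximum acyclic subgraph of the dependency graph.

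The closest earlier results concern promise satisfiability. The thresholds of Austrin, Guruswami and Håstad [1] and of Brandts, Wrochna and Živný [6] can be written as instances of $(*)$ with $k=2$. A factor-two algorithm for vertex covers with budgets on groups of vertices appears in [3]. Our hardness proof passes through a Boolean promise problem and follows the decoding scheme of [6]. For $k=2$, its combinatorial lemma is in substance due to Ficak, Kozik, Olšák and Stankiewicz [10]. For general $k$ we use a theorem of Kalai [13], which Brakensiek, Guruswami and Sandeep [5] applied to promise problems. These works allow constraints to overlap arbitrarily. In a team, shared variables restrict the overlaps, and our result on cycles shows that this can move the threshold.

Table 1 collects the results for some families of unary atoms.

| Atoms | Relaxed model checking is tractable | Best asymptotic ratio |
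|---|---|---|
| $\mathrm{dep}(x,y),\ \mathrm{dep}(z,u)$ | iff $(*)$ holds | $2$ |
| $\mathrm{dep}(x,z),\ \mathrm{dep}(y,z)$ | iff $(*)$ holds | $2$ |
| $\mathrm{dep}(x,y),\ \mathrm{dep}(y,z)$ | iff $(*)$ holds | $2$ |
| $\mathrm{dep}(x,y),\ \mathrm{dep}(y,x)$ | always | $1$ |
| $\mathrm{dep}(x,y),\ \mathrm{dep}(x,z)$ | always | at most $2$ |
| directed path of $k$ atoms | iff $(*)$ holds | $k$ |
| directed cycle of $k\ge3$ atoms | if $(*)$ holds, and in some further cases | $k-1$ |

**Table 1.** Consequences of Theorems 13, 14 and 19 and of Lemma 18, assuming P ≠ NP.

## 2 Preliminaries

We recall the fragment of dependence logic that we need; see [17] for the full logic. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$.

A *team* is a finite set of assignments with a common domain. A *dependence atom* has the form $\mathrm{dep}(\bar x,y)$, where $y$ does not occur in $\bar x$. It is *unary* if $\bar x$ is a single variable. A team satisfies the atom if any two of its assignments that agree on $\bar x$ also agree on $y$. A team satisfies $\varphi_1\lor\dots\lor\varphi_n$ if it is a union of possibly empty teams $T_1,\dots,T_n$ with $T_j\models\varphi_j$. By locality, we may assume that the domain of a team consists of the variables of the atoms under consideration.

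**Definition 1.** A *family* is a tuple $\Gamma=(\alpha_1,\dots,\alpha_k)$ of distinct atoms $\alpha_i=\mathrm{dep}(\bar x_i,y_i)$. For $\mathbf a\in\mathbb N^k$, let $\Gamma^{\mathbf a}$ be the disjunction containing $a_i$ copies of each $\alpha_i$. An *$\mathbf a$-split* of $T$ is a list of subteams witnessing $T\models\Gamma^{\mathbf a}$.

The *$i$-literal* of an assignment $s\in T$ is the triple $\lambda_i(s)=(i,s(\bar x_i),s(y_i))$. The $i$-literals with a given middle component form an *$i$-group*. A *selection* is a set of literals that contains at least one of $\lambda_1(s),\dots,\lambda_k(s)$ for each $s\in T$.

**Lemma 2.** *The following are equivalent, and witnesses can be converted in polynomial time.*

1. *$T\models\Gamma^{\mathbf a}$.*
2. *Some selection contains at most $a_i$ literals of each $i$-group, for all $i$.*

*Proof.* Given a split, select $\lambda_i(s)$ whenever $s$ lies in a part for $\alpha_i$. Each such part contributes at most one literal to each $i$-group.

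Conversely, number the selected literals within each group. Put $s$ into the $j$-th part for $\alpha_i$ if $\lambda_i(s)$ is selected and has number $j$. ∎

**Definition 3.** A family is *triangular* if, possibly after reordering its atoms, there are variables $x_i\in\bar x_i$ such that

1. $x_i$ does not occur in $\bar x_j$ for $j\ne i$, and
2. $y_i=x_j$ implies $i<j$.

We call $x_i$ the *handle* of $\alpha_i$.

For example, atoms on pairwise disjoint sets of variables are triangular if their left-hand sides are nonempty. So are the atoms $\mathrm{dep}(x_1,z),\dots,\mathrm{dep}(x_k,z)$. The pair $\mathrm{dep}(wu,z),\mathrm{dep}(z,u)$ is triangular with handles $w$ and $z$. The pair $\mathrm{dep}(x,y),\mathrm{dep}(y,x)$ is not triangular.

## 3 Relaxed model checking

We study data complexity. Every family $\Gamma$, together with vectors $\mathbf a,\mathbf b$ satisfying $1\le a_i\le b_i$, defines a promise problem.

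> **Problem:** $\mathrm{RMC}(\Gamma,\mathbf a,\mathbf b)$, the relaxed model checking problem.
>
> **Input:** A team $T$ such that $T\models\Gamma^{\mathbf a}$ or $T\not\models\Gamma^{\mathbf b}$.
>
> **Question:** Does $T\models\Gamma^{\mathbf a}$?

For $\mathbf a=\mathbf b$, this is ordinary model checking. The *search version* asks for a $\mathbf b$-split of a team that satisfies $\Gamma^{\mathbf a}$. Since splits can be verified efficiently, an algorithm for the search version also solves the decision version. We give algorithms for the former and lower bounds for the latter.

### 3.1 Polynomial time

This section treats the case in which $(*)$ holds. Let $\mathrm{LP}(T,\mathbf a)$ be the linear system with an unknown $p(\lambda)\in[0,1]$ for each literal and the constraints

$$\sum_{i=1}^k p(\lambda_i(s))\ge1\quad(s\in T),\qquad\qquad \sum_{\lambda\in G}p(\lambda)\le a_i\quad(G\text{ an }i\text{-group}).$$

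By Lemma 2, it has a solution with values in $\{0,1\}$ if and only if $T\models\Gamma^{\mathbf a}$. We round at fixed thresholds, and we avoid ties by taking convex combinations, as in [4].

**Theorem 4.** *Let $\Gamma$ be any family, let $1\le a_i\le b_i$, and assume $(*)$. Given $T\models\Gamma^{\mathbf a}$, a $\mathbf b$-split of $T$ can be computed in polynomial time, even if $\mathbf a$ and $\mathbf b$ are part of the input.*

*Proof.* Put $\gamma_i=a_i/(b_i+1)$, so that $0<\gamma_i<1$. Call an $i$-literal $\lambda$ *tied* in a solution $p$ if $p(\lambda)=\gamma_i$. No literal is tied in an integral solution. Hence, by minimizing and maximizing $p(\lambda)$, we find for each literal $\lambda$ a solution $p_\lambda$ in which $\lambda$ is not tied.

Let $L$ be the number of literals. Start with any solution $p$ and process the literals in turn. When processing $\lambda$, consider the solutions

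$$(1-\tau)p+\tau p_\lambda,\qquad \tau\in\{\,j/(L+1)\mid j\in[L+1]\,\}.$$

Each literal processed so far, including $\lambda$, is tied for at most one value of $\tau$. Replace $p$ by one of these solutions in which none of them is tied. Every step adds only polynomially many bits, and at the end no literal is tied.

Select the $i$-literals with $p(\lambda)>\gamma_i$. An $i$-group contains at most $b_i$ of them, since $(b_i+1)\gamma_i=a_i$. If no literal of some $s\in T$ were selected, then $\sum_i p(\lambda_i(s))<\sum_i\gamma_i\le1$, which is impossible. Lemma 2 now yields the split. ∎

### 3.2 NP-hardness

This section treats the case in which $(*)$ fails. Until Theorem 13, we fix integers $k\ge2$, $a_i\ge1$ and $b_i\ge0$, write $n_i=b_i+1$, and assume

$$\sigma:=\sum_{i=1}^k\frac{a_i}{n_i}>1.$$

We allow $b_i<a_i$ because this case is needed in Section 5. We first prove a lemma about set systems, then derive the hardness of a Boolean problem, and finally encode that problem by teams.

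**Up-sets.** An *up-set* on a finite set $\Omega$ is a collection $U$ of subsets of $\Omega$ that is closed under supersets. It is *nontrivial* if $\emptyset\notin U$ and $\Omega\in U$. A *$q$-random* subset contains each element independently with probability $q$. We write $\mu_q(U)$ for the probability that such a subset belongs to $U$.

For $B\subseteq J\subseteq\Omega$, define the restriction

$$U[J,B]=\{A\subseteq\Omega\setminus J\mid A\cup B\in U\}.$$

The *influence* of $e\in\Omega$ is $I_e(q)=\mu_q(U[\{e\},\{e\}])-\mu_q(U[\{e\},\emptyset])$, which lies in $[0,1]$. The *Shapley value* of $e$ is $\int_0^1I_e(q)\,dq$.

If $U$ is nontrivial, then $\mu_q(U)$ increases strictly from $0$ to $1$. Let $\theta(U)$ be the point at which it equals $1/2$. We call $U$ *$\varepsilon$-sharp* if, for $\theta=\theta(U)$,

$$\mu_{\max(\theta-\varepsilon,0)}(U)\le\varepsilon\qquad\text{and}\qquad\mu_{\min(\theta+\varepsilon,1)}(U)\ge1-\varepsilon.$$

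**Proposition 5** (Kalai [13]; see [5, Thm. 3.3]). *For all $\varepsilon,\kappa\in(0,1/2)$ there is $\eta>0$ such that every nontrivial up-set $U$ with $\kappa\le\theta(U)\le1-\kappa$ and all Shapley values at most $\eta$ is $\varepsilon$-sharp.*

The restriction on $\theta(U)$ can be removed.

**Lemma 6.** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ such that every nontrivial up-set with all Shapley values at most $\eta$ is $\varepsilon$-sharp.*

*Proof.* Let $j=\lceil\log_2(1/\varepsilon)\rceil$ and apply Proposition 5 with $\kappa=\varepsilon/j$. Write $\theta=\theta(U)$, and suppose $\theta<\kappa$. The union of $j$ independent $\theta$-random sets is $q$-random for some $q\le\varepsilon$, and it lies in $U$ with probability at least $1-2^{-j}\ge1-\varepsilon$. Since also $\max(\theta-\varepsilon,0)=0$, the up-set is $\varepsilon$-sharp. The case $\theta>1-\kappa$ is dual, with intersections in place of unions. ∎

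The next lemma is an energy-increment argument of the kind used in regularity lemmas.

**Lemma 7.** *For all $\varepsilon,\eta>0$ there is $t=t(k,\varepsilon,\eta)\ge1$ with the following property. For all up-sets $U_1,\dots,U_k$ on $\Omega$ and all $p_1,\dots,p_k\in[0,1]$, there is $J\subseteq\Omega$ with $|J|\le t$ such that, for each $i$ and a $p_i$-random $B\subseteq J$,*

$$\Pr\bigl[\,U_i[J,B]\text{ has a Shapley value greater than }\eta\,\bigr]\le\varepsilon.$$

*Proof.* For an up-set $U$, put

$$\Psi_p(U)=\int_0^p\mu_q(U)\,dq+\int_p^1(1-\mu_q(U))\,dq\ \in[0,1].$$

Restrict one element $e$, taking it to be present with probability $p$. In expectation, this changes $\mu_q$ by $(p-q)I_e(q)$. Hence it increases $\Psi_p$ in expectation by

$$\int_0^1|q-p|\,I_e(q)\,dq\ \ge 0.$$

The points with $|q-p|\le\eta/4$ contribute at most $\eta/2$ to the Shapley value of $e$. So the increase is at least $\eta^2/8$ if that value exceeds $\eta$.

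Let $\Phi(J)=\sum_i\mathbb E\,\Psi_{p_i}(U_i[J,B_i])$, where $B_i\subseteq J$ is $p_i$-random. Then $0\le\Phi(J)\le k$, and no summand decreases when $J$ grows.

Start with $J=\emptyset$. Suppose that the conclusion fails for $J$ and some $i$. For every $B$ such that $U_i[J,B]$ has an element of Shapley value greater than $\eta$, choose one such element $e_B$, and add all these elements to $J$. Given $B$, we may restrict $e_B$ first and the other new elements afterwards. Therefore $\Phi$ grows by at least $\varepsilon\eta^2/8$.

The process stops after at most $8k/(\varepsilon\eta^2)$ rounds. Each round adds at most $2^{|J|}$ elements, so the final size of $J$ is bounded in terms of $k$, $\varepsilon$ and $\eta$. ∎

We also use the following standard coupling. Let $q_1,\dots,q_n\in[0,1]$ have sum at most an integer $a$. Lay half-open intervals of these lengths end to end in $[0,a)$. For each element $e$ of a ground set, choose $u_e\in[0,1)$ uniformly and independently. Put $e$ into $A_j$ if the $j$-th interval contains one of $u_e,u_e+1,\dots,u_e+a-1$. Then $A_j$ is $q_j$-random, and every element lies in at most $a$ of the sets. If $a=\sum_jq_j=1$, then the sets partition the ground set.

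**Lemma 8.** *There is $t\ge1$, depending only on $\mathbf a$ and $\mathbf b$, with the following property. Suppose that up-sets $U_1,\dots,U_k$ on a finite set $\Omega$ satisfy these two conditions.*

- **(Cov)** *If $A_1\cup\dots\cup A_k=\Omega$, then $A_i\in U_i$ for some $i$.*
- **(Pack)** *For each $i$ and all $A_1,\dots,A_{n_i}\in U_i$, not necessarily distinct, some element lies in $A_j$ for more than $a_i$ indices $j$.*

*Then some $U_i$ has a member of size at most $t$.*

*Proof.* Choose $\varepsilon>0$ such that $k\varepsilon<1$, $n_i\varepsilon<1$ for all $i$, and

$$\varepsilon\Bigl(k+k^2+\sum_i(1+a_i)\Bigr)<\sigma-1.$$

Let $p_i=a_i/(\sigma n_i)$, so that $\sum_ip_i=1$ and $n_ip_i\le a_i$. Take $\eta$ from Lemma 6, and $t$ and $J$ from Lemma 7. Assume that no $U_i$ has a member of size at most $t$.

Every $U_i[J,B]$ is nontrivial. Indeed, $B\notin U_i$ because $B$ is small. To see that $B\cup(\Omega\setminus J)\in U_i$, apply (Cov) with this set in position $i$ and the small set $J$ in all other positions.

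Write $\theta_i(B)=\theta(U_i[J,B])$, and call $B$ *$i$-good* if $U_i[J,B]$ is $\varepsilon$-sharp. A $p_i$-random $B\subseteq J$ is $i$-good with probability at least $1-\varepsilon$. Let $\bar\theta_i$ be the expectation of $\theta_i(B)$ for a $p_i$-random $B$. We bound these expectations from both sides.

*Upper bound.* Let $B_1,\dots,B_k$ partition $J$, with each $B_i$ being $i$-good. We claim that $\sum_i\theta_i(B_i)\le1+k\varepsilon$.

Otherwise, there are numbers $q_i$ with $0\le q_i\le\max(\theta_i(B_i)-\varepsilon,0)$ and sum $1$. Use the coupling to partition $\Omega\setminus J$ into $q_i$-random sets $A_i$. Each event $A_i\cup B_i\in U_i$ has probability at most $\varepsilon$. With positive probability none of them occurs, contradicting (Cov).

Now partition $J$ into $p_i$-random sets. They are all good with probability at least $1-k\varepsilon$, and the sum in the claim never exceeds $k$. Thus

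$$\sum_i\bar\theta_i\le1+k\varepsilon+k^2\varepsilon.\tag{1}$$

*Lower bound.* Fix $i$ and write $n=n_i$ and $a=a_i$. Let $B_1,\dots,B_n\subseteq J$ be $i$-good, with every element in at most $a$ of them. We claim that $\sum_j\theta_i(B_j)\ge a-n\varepsilon$.

Otherwise, the numbers $q_j=\min(\theta_i(B_j)+\varepsilon,1)$ have sum at most $a$. The coupling gives $q_j$-random sets $A_j\subseteq\Omega\setminus J$, with every element in at most $a$ of them. With probability at least $1-n\varepsilon>0$, all sets $A_j\cup B_j$ belong to $U_i$, contradicting (Pack).

Since $np_i\le a$, the coupling also gives $p_i$-random sets $B_1,\dots,B_n\subseteq J$ with every element in at most $a$ of them. They are all $i$-good with probability at least $1-n\varepsilon$. Hence $n\bar\theta_i\ge(1-n\varepsilon)(a-n\varepsilon)$, and so

$$\bar\theta_i\ge\frac{a_i}{n_i}-(1+a_i)\varepsilon.\tag{2}$$

Summing (2) over $i$ contradicts (1), by the choice of $\varepsilon$. ∎

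**A packing and covering problem.** We now isolate the Boolean problem that teams will encode.

**Definition 9.** A *system* consists of disjoint finite sets $V_1,\dots,V_k$, a set $E\subseteq V_1\times\dots\times V_k$ of *covering tuples*, and sets $P_i\subseteq V_i^{n_i}$ of *packing tuples*. A *cover* is a set $C\subseteq\bigcup_iV_i$ that contains an entry of every covering tuple. It *fills* a packing tuple if it contains all of its entries.

An instance of *$\ell$-layered label cover* has variables in layers $0,\dots,\ell$ and a finite alphabet $\Omega$. Some pairs $w,w'$, with $w$ in an earlier layer, carry a constraint $\phi_{w,w'}\colon\Omega\to\Omega$. A labelling $f$ satisfies this constraint if $\phi_{w,w'}(f(w))=f(w')$. A *chain* consists of one variable from each layer, with a constraint between every two of them. It is *weakly satisfied* if at least one of these constraints is satisfied.

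**Proposition 10** ([6, Thm. 4.1], adapting [9]). *For all $\ell\ge1$ and $\varepsilon>0$, there is an alphabet $\Omega$ for which it is NP-hard to distinguish fully satisfiable instances from instances in which every labelling weakly satisfies less than an $\varepsilon$-fraction of the chains.*

**Lemma 11.** *There are $\delta>0$ and a polynomial-time reduction from SAT to systems with the following properties.*

1. *If the formula is satisfiable, then some cover contains at most $a_i$ entries of each tuple in $P_i$, counted with multiplicity, for all $i$.*
2. *If it is unsatisfiable, then for every probability distribution on covers, some packing tuple is filled with probability at least $\delta$.*

*Proof.* Take $t$ from Lemma 8, and apply Proposition 10 with $\ell=\sum_in_i$ and $\varepsilon=1/(2t^2)$. Let $V_i$ consist of the triples $(i,w,A)$, where $w$ is a label cover variable and $A\subseteq\Omega$. The covering tuples are

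$$\bigl((1,w,A_1),\dots,(k,w,A_k)\bigr)\qquad\text{with }A_1\cup\dots\cup A_k=\Omega.$$

The set $P_i$ consists of the tuples $\bigl((i,w_1,A_1),\dots,(i,w_{n_i},A_{n_i})\bigr)$ of the following two kinds.

- **(a)** All $w_j$ are equal, and every element of $\Omega$ lies in $A_j$ for at most $a_i$ indices $j$.
- **(b)** For all $g<h$, there is a constraint $\phi_{w_g,w_h}$, and $\phi_{w_g,w_h}(A_g)\cap A_h=\emptyset$.

If $f$ satisfies all constraints, then $\{(i,w,A)\mid f(w)\in A\}$ is a cover. It contains at most $a_i$ entries of a tuple of kind (a), and at most one entry of a tuple of kind (b). This proves the first property.

At most $K=\sum_i\bigl((\ell+1)2^{|\Omega|}\bigr)^{n_i}$ packing tuples have all their variables in a given chain. Let $\delta=1/(2K)$. Suppose that a random cover $C$ fills each packing tuple with probability less than $\delta$. For each variable $w$, define the up-sets

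$$U_i^w=\{A\subseteq\Omega\mid (i,w,A')\in C\text{ for all }A'\supseteq A\}.$$

They satisfy (Cov), because $C$ is a cover. If some $U_i^w$ has a nonempty member of size at most $t$, fix such an index $i(w)$ and such a member $S(w)$. Then choose $f(w)\in S(w)$ uniformly, independently for different $w$. Label the remaining variables arbitrarily.

Fix a chain. With probability at least $1/2$, the cover fills no packing tuple within the chain. Suppose that this happens. The tuples of kind (a) then give (Pack) at every variable $w$ of the chain. In particular, $\emptyset\notin U_i^w$, so $S(w)$ is defined by Lemma 8.

By the choice of $\ell$, there is an $i$ such that $i(w)=i$ for $n_i$ variables of the chain. The corresponding triples $(i,w,S(w))$ all belong to $C$. Listed by layer, they therefore do not form a tuple of kind (b). So two of these variables satisfy $\phi_{w,w'}(S(w))\cap S(w')\ne\emptyset$, and $f$ satisfies their constraint with probability at least $1/t^2$.

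The expected fraction of weakly satisfied chains is thus at least $1/(2t^2)$. Hence the formula is satisfiable. ∎

**From systems to teams.** Let $\Gamma$ be a triangular family of $k$ atoms, with handles $x_1,\dots,x_k$. Let $Z$ be the set of its other variables. Then $\bar x_i$ consists of $x_i$ and variables from $Z$. Moreover, $y_i$ is either in $Z$ or a handle with a larger index.

A *return atom* is an atom $\mathrm{dep}(z,x_i)$ with $z\in Z$. The next reduction also withstands a bounded number of return atoms, which we will need for cycles.

**Lemma 12.** *For every $R\in\mathbb N$, there is a polynomial-time reduction from SAT to teams $T$ with the following properties.*

1. *If the formula is satisfiable, then $T\models\Gamma^{\mathbf a}$.*
2. *If it is unsatisfiable, then $T$ does not satisfy $\Gamma^{\mathbf b}$, even when up to $R$ return atoms, with repetitions allowed, are added as disjuncts.*

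*Proof.* Take the system and the constant $\delta$ from Lemma 11. Fix an integer $N$ such that $N>R+\sum_ib_i$ and $b_i/N<\delta$ for all $i$.

We define a set of values for each variable. For $z\in Z$, let $\mathrm{Val}(z)=[N]$. For $i=k,\dots,1$, let $\mathrm{Val}(x_i)$ consist of the triples

$$\xi=\bigl((v_1,\dots,v_{n_i}),\ (g_1,\dots,g_{n_i}),\ e\bigr),$$

where $(v_1,\dots,v_{n_i})\in P_i$, the *tags* $g_j\in\mathrm{Val}(y_i)$ are pairwise distinct, and $e\in[n_iN]$. By triangularity, $\mathrm{Val}(y_i)$ has already been defined at this point. We write $\xi[g_j]=v_j$, and leave $\xi[g]$ undefined for all other $g$. Thus a value of a handle is one of many copies of a tagged packing tuple.

Let $T$ consist of all assignments $s$ with values in these sets for which

$$\bigl(s(x_1)[s(y_1)],\ \dots,\ s(x_k)[s(y_k)]\bigr)$$

is defined and belongs to $E$. Since $k$, $N$ and the $n_i$ are constants, $T$ can be computed in polynomial time.

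For the first property, take the cover $C$ from Lemma 11, and select $\lambda_i(s)$ if $s(x_i)[s(y_i)]\in C$. This condition depends only on the literal, and it defines a selection. An $i$-group fixes the value of $x_i$, and hence a tagged packing tuple. It therefore contains at most $a_i$ selected literals. By Lemma 2, $T\models\Gamma^{\mathbf a}$.

For the second property, suppose that $T$ splits into $b_i$ parts for each $\alpha_i$ and at most $R$ parts for return atoms. We construct a random cover that fills each packing tuple with probability less than $\delta$.

Fix $\rho\colon Z\to[N]$. Together with a value $\xi$ of $x_i$, it determines a value of $\bar x_i$. Let $L_i^\rho(\xi)$ be the set of values of $y_i$ that occur with this value of $\bar x_i$ in the parts for $\alpha_i$. Then $|L_i^\rho(\xi)|\le b_i$.

For $v\in V_i$ and $g\in\mathrm{Val}(y_i)$, say that $\xi$ *refuses* $(v,g)$ if $\xi[g]=v$ and $g\notin L_i^\rho(\xi)$. The *exceptional tags* of $v$ form the set

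$$X^\rho(v)=\{g\in\mathrm{Val}(y_i)\mid\text{fewer than }N\text{ values }\xi\text{ refuse }(v,g)\}.$$

Let $C^\rho$ contain $v\in V_i$ exactly when

$$|X^\rho(v)|>b_i,\qquad\text{or}\qquad y_i\in Z\text{ and }\rho(y_i)\in X^\rho(v).$$

*Claim 1. Every tuple in $P_i$ has an entry $v$ with $|X^\rho(v)|\le b_i$.*

Otherwise, we can greedily choose distinct tags $g_j\in X^\rho(v_j)$ for its $n_i$ entries. There are $n_iN$ values $\xi$ carrying this tuple and these tags. Each of them refuses some $(v_j,g_j)$, because $|L_i^\rho(\xi)|<n_i$. So some pair $(v_j,g_j)$ is refused at least $N$ times, a contradiction.

*Claim 2. The set $C^\rho$ is a cover.*

Suppose that $(v_1,\dots,v_k)\in E$ has no entry in $C^\rho$. We extend $\rho$ to an assignment $s$ by choosing $s(x_k),\dots,s(x_1)$ in this order. We maintain that $s(y_j)\notin X^\rho(v_j)$ whenever $s(y_j)$ is defined. Initially, this holds by the definition of $C^\rho$.

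When we reach $x_i$, the value $s(y_i)$ is defined. Hence at least $N$ values $\xi$ refuse $(v_i,s(y_i))$. Discard those that lie in $X^\rho(v_j)$ for some $j$ with $y_j=x_i$. There are at most $\sum_jb_j$ of them. For each part belonging to a return atom $\mathrm{dep}(z,x_i)$, also discard the value of $x_i$, if any, that occurs in that part with $z=\rho(z)$. There are at most $R$ of these. Some value remains, and we take it as $s(x_i)$.

We now have $s(x_i)[s(y_i)]=v_i$ for all $i$, so $s\in T$. However, $s$ lies in no part for $\alpha_i$, since $s(y_i)\notin L_i^\rho(s(x_i))$. By construction, it lies in no part for a return atom either. This contradiction proves the claim.

*Claim 3. For uniformly random $\rho$, the set $C^\rho$ fills a given tuple in $P_i$ with probability at most $b_i/N$.*

If $y_i\notin Z$, then the tuple is never filled, by Claim 1. If $y_i\in Z$, fix $\rho$ outside $y_i$. Since $y_i$ does not occur in $\bar x_i$, this determines $X^\rho(v)$ for all $v\in V_i$. The entry $v$ from Claim 1 belongs to $C^\rho$ only if $\rho(y_i)\in X^\rho(v)$, which has probability at most $b_i/N$.

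By Claims 2 and 3 and Lemma 11, the formula is satisfiable. ∎

Theorem 4 and Lemma 12, with $R=0$, give the following classification. Note that $(*)$ always holds if $k=1$.

**Theorem 13.** *Let $\Gamma$ be a triangular family of $k$ atoms, and let $1\le a_i\le b_i$ for all $i$.*

1. *If $\sum_ia_i/(b_i+1)\le1$, then $\mathrm{RMC}(\Gamma,\mathbf a,\mathbf b)$ is solvable in polynomial time.*
2. *Otherwise, it is NP-hard.*

For example, take three triangular atoms and $\mathbf a=(1,1,1)$. Up to order, the hard vectors $\mathbf b$ are $(1,1,n)$ for $n\ge1$, together with $(1,2,2)$, $(1,2,3)$ and $(1,2,4)$. So no fixed number of spare copies of a single atom helps, whereas one spare copy of each atom suffices.

## 4 Disjunctions built from two dependence atoms

For two atoms, we can also settle the families that are not triangular. The three cases below are, in order, the first-order, L-complete and NL-complete cases of [12]. We treat tuples of variables as sets.

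**Theorem 14.** *Let $\Gamma=(\mathrm{dep}(\bar x_1,y_1),\mathrm{dep}(\bar x_2,y_2))$, and let $1\le a_i\le b_i$ for $i=1,2$.*

1. *If $\bar x_1\subseteq\bar x_2$ or $\bar x_2\subseteq\bar x_1$, then $\mathrm{RMC}(\Gamma,\mathbf a,\mathbf b)$ is solvable in polynomial time.*
2. *The same holds if $\bar x_1\cup\{y_1\}=\bar x_2\cup\{y_2\}$.*
3. *In all other cases, the problem is solvable in polynomial time if*
$$(b_1-a_1+1)(b_2-a_2+1)\ge a_1a_2,$$
*and it is NP-hard otherwise.*

*Proof.* In the first two cases, we find an $\mathbf a$-split whenever one exists.

(1.) Suppose that $\bar x_1\subseteq\bar x_2$. Assignments that differ on $\bar x_1$ share no group, so each value of $\bar x_1$ can be treated separately. For each value, try all ways of selecting at most $a_1$ literals from its $1$-group. Then check whether the uncovered assignments have at most $a_2$ literals in each $2$-group. This takes polynomial time, since $a_1$ is fixed.

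(2.) Here every literal determines its assignment. By Lemma 2, we must allocate each assignment to one of its two groups, where an $i$-group has capacity $a_i$. This is a bipartite matching problem with capacities. (It is the orientation problem of [12] with larger out-degrees; compare also the partition constraints of [8].)

(3.) The two left-hand sides are incomparable. Suppose that both $\bar x_1\subseteq\bar x_2\cup\{y_2\}$ and $\bar x_2\subseteq\bar x_1\cup\{y_1\}$. Then $\bar x_1\setminus\bar x_2=\{y_2\}$ and $\bar x_2\setminus\bar x_1=\{y_1\}$, which puts us in case (2.).

By symmetry, we may therefore choose $x_1\in\bar x_1\setminus(\bar x_2\cup\{y_2\})$. Choose also $x_2\in\bar x_2\setminus\bar x_1$. These handles show that $\Gamma$ is triangular. The claim follows from Theorem 13, because the displayed inequality is $(*)$ with denominators cleared. ∎

## 5 The number of parts

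We now let the algorithm decide how often to use each atom. The *split number* $\mathrm{sp}_\Gamma(T)$ is the least value of $\sum_ia_i$ such that $T\models\Gamma^{\mathbf a}$. It is at most $|T|$, since singletons satisfy every atom.

### 5.1 Triangular families

We begin with a lower bound that will also serve for cycles.

**Lemma 15.** *Let $\Gamma$ be a triangular family of $k\ge2$ atoms. Let $\Gamma^+$ arise from $\Gamma$ by adding return atoms, possibly none, and let $m$ be a positive multiple of $k$. There is a polynomial-time reduction from SAT to teams $T$ such that $\mathrm{sp}_{\Gamma^+}(T)\le m$ for satisfiable formulas, and $\mathrm{sp}_{\Gamma^+}(T)\ge k(m-1)$ for unsatisfiable ones.*

*Proof.* Let $a_i=m/k$ for all $i$. If $\mathbf b\in\mathbb N^k$ satisfies $\sum_ib_i<k(m-1)$, then the Cauchy–Schwarz inequality gives

$$\sum_i\frac{a_i}{b_i+1}\ \ge\ \frac mk\cdot\frac{k^2}{\sum_i(b_i+1)}\ >\ 1.$$

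For each of these finitely many vectors $\mathbf b$, construct a team $T_{\mathbf b}$ by Lemma 12 with $R=km$. Rename the values so that different teams share none, and let $T$ be their union.

If the formula is satisfiable, then each $T_{\mathbf b}$ satisfies $\Gamma^{\mathbf a}$. So does $T$, because all left-hand sides are nonempty, and hence different teams share no group.

Conversely, suppose that $T$ has a split with fewer than $k(m-1)$ parts. Let $b_i$ be the number of its parts for $\alpha_i$. Restricting the split to $T_{\mathbf b}$ and applying Lemma 12 shows that the formula is satisfiable. ∎

**Theorem 16.** *Let $\Gamma$ be a family of $k\ge2$ atoms.*

1. *There is a polynomial-time algorithm that splits every team of split number $m\ge2$ into at most $k(m-1)$ parts.*
2. *Suppose that $\Gamma$ is triangular and that $m$ is a fixed positive multiple of $k$. Unless P = NP, no polynomial-time algorithm splits every team of split number at most $m$ into fewer than $k(m-1)$ parts.*

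*Proof.* (1.) Try all vectors $\mathbf a$ with sum at most $|T|$. For each vector, discard the atoms with $a_i=0$, and let $k'$ atoms remain. If $k'=1$, then Lemma 2 gives an $\mathbf a$-split directly, if there is one. If $k'\ge2$, run the algorithm of Theorem 4 with $b_i=k'a_i-1$. Output the smallest valid split found. An optimal vector $\mathbf a$ yields $m$ parts or $k'(m-1)$ parts, and both numbers are at most $k(m-1)$.

(2.) By Lemma 15, such an algorithm would decide SAT. ∎

### 5.2 Unary atoms and cycles

This section shows that cyclic dependencies permit better rounding. Let $\Gamma$ consist of $k$ unary atoms $\mathrm{dep}(x_i,y_i)$. Its *dependency graph* $G_\Gamma$ has the variables as vertices and an arc $x_i\to y_i$ for each atom. Let $r(\Gamma)$ be the largest number of arcs in a subgraph without directed cycles.

We replace the fixed thresholds of Theorem 4 by random thresholds that cannot all be large around a cycle. Correlated thresholds go back to Lovász's bound for covers of partite hypergraphs [16], and Krivelevich [15] used vertex partitions to improve the rounding of triangle covers. Here every group has its own budget, so we also need the following symmetric form of the deterministic local lemma.

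**Proposition 17** (Chandrasekaran, Goyal and Haeupler [7]). *Consider independent uniform random variables with finite domains, and finitely many bad events, each determined by a specified set of these variables. Suppose that each event shares variables with at most $d\ge1$ others and has probability at most $(\mathrm e(d+1))^{-2}$. Suppose also that its probability conditioned on any partial assignment is computable in polynomial time. Then an assignment avoiding all bad events can be found deterministically, in time polynomial in $d$, the number of events, and the total size of the domains.*

**Lemma 18.** *Let $\Gamma$ be a family of $k$ unary atoms, and let $r=r(\Gamma)$. Given a vector $\mathbf a\in\mathbb N^k$ in unary, with $M=\sum_ia_i\ge2$, and a team $T\models\Gamma^{\mathbf a}$, one can compute in polynomial time a $\mathbf b$-split of $T$ with*

$$b_i\le ra_i+O\bigl(\sqrt{M\log M}\bigr)\qquad\text{for all }i.$$

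*The implied constant depends only on $k$.*

*Proof.* Solve $\mathrm{LP}(T,\mathbf a)$, and give each literal the integer weight $h(\lambda)=\lfloor(rM+k)\,p(\lambda)\rfloor$. Each $i$-group has total weight at most $(rM+k)a_i$. Each rounding loses less than $1$, so

$$\sum_{i=1}^kh(\lambda_i(s))>rM\qquad\text{for all }s\in T.\tag{3}$$

Let $H$ be the digraph whose nodes are the pairs $(x,s(x))$, for variables $x$ and $s\in T$. Its arcs are the literals of positive weight, where $(i,u,v)$ leads from $(x_i,u)$ to $(y_i,v)$. Every node has out-degree at most $D=(rM+k)M$.

Call an arc *cyclic* if it lies on a directed cycle of $H$ of length at most $k$. The tail of a cyclic arc can be reached from its head in fewer than $k$ steps. Hence at most $D^k$ cyclic arcs enter any node, although the in-degrees of $H$ may be much larger.

Given a map $\pi$ from the nodes to $\mathbb Z_M$, define the *offset* of an arc $\lambda$ from $w$ to $w'$ as

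$$o(\lambda)=(\pi(w')-\pi(w))\bmod M\ \in\{0,\dots,M-1\}.$$

Select a literal $\lambda$ if $h(\lambda)\ge M$, or if $\lambda$ is cyclic and $h(\lambda)>o(\lambda)$.

*Claim 1. For every $\pi$, this is a selection.*

Suppose that no literal of $s\in T$ is selected. Write $\lambda_i=\lambda_i(s)$ and $\pi(x)=\pi(x,s(x))$, and identify each index $i$ with its arc in $G_\Gamma$. Let $I_1$ be the set of $i$ for which $\lambda_i$ is cyclic. Let $I_0$ be the set of the other $i$ with $h(\lambda_i)>0$.

A directed cycle within $I_0\cup I_1$ is mapped by $s$ to a directed cycle of $H$ of length at most $k$. Consequently, no such cycle uses an arc of $I_0$.

For $\tau\in\mathbb Z_M$, let

$$F_\tau=\{\,i\in I_1\mid \tau\equiv\pi(x_i)+j\pmod M\text{ for some }j\text{ with }1\le j\le o(\lambda_i)\,\}.$$

Along an arc of $F_\tau$, the quantity $(\pi(\cdot)-\tau)\bmod M$ drops strictly, from $M-j$ to $o(\lambda_i)-j$. So $F_\tau$ has no directed cycle, and neither has $F_\tau\cup I_0$. Therefore $|F_\tau|+|I_0|\le r$. Each $i\in I_1$ lies in exactly $o(\lambda_i)$ of the sets $F_\tau$. Summing over $\tau$ gives

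$$\sum_{i\in I_1}o(\lambda_i)+M|I_0|\le rM.$$

As nothing is selected, we have $h(\lambda_i)\le o(\lambda_i)$ on $I_1$, $h(\lambda_i)<M$ on $I_0$, and $h(\lambda_i)=0$ elsewhere. This contradicts (3).

*Claim 2. A map $\pi$ that meets the stated bounds can be found in polynomial time.*

Choose the values of $\pi$ independently and uniformly. The arcs in an $i$-group have a common tail and distinct heads, all different from the tail. Given the value of $\pi$ at the tail, they are selected independently, each with probability at most $h(\lambda)/M$. The conditional expectation of the number of selected literals is thus at most

$$(rM+k)a_i/M\ \le\ ra_i+k\ \le\ 2kM.$$

Let $K\ge4k$ be a constant, and let $\Delta$ be an integer between $K\sqrt{M\ln M}$ and twice that number. Call an $i$-group *bad* if more than $ra_i+k+\Delta$ of its literals are selected. By the Chernoff bound, this has probability at most

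$$\exp\Bigl(-\frac{\Delta^2}{4kM+\Delta}\Bigr)\le\exp\Bigl(-\min\Bigl\{\frac{\Delta^2}{8kM},\frac\Delta2\Bigr\}\Bigr)\le M^{-K/2}.$$

The event depends on $\pi$ at no more than $D+1$ nodes, namely the tail and the heads of the cyclic arcs of the group. Each node is relevant to at most $k$ groups as a tail, and to at most $D^k$ groups as a head. We may therefore take $d=(D+1)(k+D^k)$ in Proposition 17.

Since $D\le2kM^2$ and $M\ge2$, we have $M^{-K/2}\le(\mathrm e(d+1))^{-2}$ once $K$ is large enough in terms of $k$. Conditional probabilities can be computed by averaging over the value at the tail and running a dynamic program over the heads. Proposition 17 thus yields a map $\pi$ with no bad group.

The two claims and Lemma 2 give the split. ∎

Lemma 18 shows that triangularity cannot be dropped from Theorem 13, unless P = NP. For a directed cycle of $k\ge3$ atoms and $\mathbf a=(a,\dots,a)$, it suffices to take $b_i=(k-1)a+O(\sqrt{a\log a})$ as $a\to\infty$. The sum in $(*)$ then tends to $k/(k-1)>1$, even though every proper subfamily is triangular.

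We can now determine the best ratio when the left-hand sides are distinct.

**Theorem 19.** *Let $\Gamma$ be a family of $k$ unary atoms, and let $r=r(\Gamma)$.*

1. *There is a polynomial-time algorithm that splits every team of split number $m\ge2$ into at most $rm+O(\sqrt{m\log m})$ parts.*
2. *Suppose that the left-hand sides are distinct and that $G_\Gamma$ has $c$ directed cycles. Then $r=k-c$. Unless P = NP, for no constants $\varepsilon\in(0,1)$ and $K$ does a polynomial-time algorithm split every team $T$ into at most $(r-\varepsilon)\,\mathrm{sp}_\Gamma(T)+K$ parts.*

*Proof.* (1.) Run the algorithm of Lemma 18 for all $\mathbf a$ with $2\le\sum_ia_i\le|T|$, and output the smallest valid split found.

(2.) Every vertex of $G_\Gamma$ has out-degree at most one, so its cycles are vertex-disjoint. Hence $r=k-c$. Delete one arc from each cycle, and let $\Gamma'$ be the remaining family of $r$ atoms. Ordering its atoms topologically by their left-hand sides shows that $\Gamma'$ is triangular.

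Consider a deleted atom $\mathrm{dep}(z,y)$. The arc entering $z$ on its cycle and the arc leaving $y$ have both been kept. So $z$ is a variable of $\Gamma'$ that is not a handle, and $y$ is a handle. Thus all deleted atoms are return atoms for $\Gamma'$.

If $r\ge2$, choose a multiple $m$ of $r$ with $(r-\varepsilon)m+K<r(m-1)$. By Lemma 15, applied to $\Gamma'$, an algorithm with the stated guarantee would decide SAT.

If $r=1$, the guarantee is impossible for teams of large split number. Such teams exist: a subteam satisfying an atom contains at most a $1/N$ fraction of the team of all assignments into $[N]$. ∎

## 6 Outlook

We have determined the cost of efficient splitting, measured in spare disjuncts, for all pairs of dependence atoms with fixed multiplicities and for all triangular families. For unary atoms with distinct left-hand sides, we have determined the total cost asymptotically. Three questions remain open.

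1. What is the exact boundary of tractability for a directed cycle of three or more atoms? Can the error term in Lemma 18 be replaced by a constant? For a cycle of length two, the matching argument of Theorem 14 removes it entirely.

2. Is the ratio $r(\Gamma)$ optimal for every family of unary atoms? Our lower bound needs distinct left-hand sides. For the pair $\mathrm{dep}(x,y),\mathrm{dep}(x,z)$, any hardness proof must use unboundedly many parts, by Theorem 14.

3. What is the finer complexity of the tractable cases? For two atoms and $\mathbf a=(1,1)$, relaxed model checking is in NL by [14]. We do not know whether this holds whenever $(*)$ does.
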